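# A linear threshold for the Monte Carlo sample size of MCEM and MISSO in mixed models

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo EM (MCEM) and its incremental version MISSO are standard tools for generalized linear mixed models, and their main tuning question is how fast the number of simulations should grow. Existing almost sure guarantees rely on compactness or truncation, and they do not cover the closed-form update of the random-effects covariance. We analyse this unmodified update and show that the threshold is linear growth. Let $M_k$ be the number of draws per individual at iteration $k$. For every mini-batch size, the condition $\sum_k 1/M_k<\infty$ guarantees stability, convergence of the likelihood and an asymptotic optimality condition that allows for singular covariances. If $M_k=o(k)$, then for every data set the covariance can collapse and freeze the fixed effects near any prescribed value. For classical MCEM with $N$ individuals and $q$ random effects, we locate the transition exactly, at $NM_k\sim(q+1)k$.

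## 1 Introduction

Consider $N$ individuals with independent random effects $z_i\sim\mathcal N(\beta,\Omega)$ in $\mathbb R^q$. Let $\ell_i(z_i)$ be the likelihood of the observations of individual $i$ given $z_i$. Maximum likelihood estimation is the nonconvex problem

$$\min_{\theta=(\beta,\Omega)\in\bar\Theta}\Big[f(\theta)\triangleq\frac1N\sum_{i=1}^Nf_i(\theta)\Big],\qquad f_i(\theta)\triangleq-\log\int\ell_i\,\mathrm d\mathcal N(\beta,\Omega),\tag{1}$$

where $\bar\Theta$ is the closure of $\Theta=\{(\beta,\Omega):\Omega\succ0\}$. The E-step of EM is intractable here. MCEM [Wei and Tanner, 1990, McCulloch, 1997] replaces it by $M_k$ simulations per individual. The MISSO scheme of [Karimi and Moulines], which builds on [Neal and Hinton, 1998, Mairal, 2015], renews the simulations of a mini-batch only. The choice of $M_k$ is a central subject of this literature [Chan and Ledolter, 1995, Booth and Hobert, 1999, Caffo et al., 2005]; see the reviews [Neath, 2012, Ruth, 2024].

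Two kinds of almost sure guarantees are available. [Karimi and Moulines] assume that $\sum_kM_k^{-1/2}<\infty$ and that the Monte Carlo error of the surrogates is controlled uniformly over $\Theta$; [Karimi et al., 2022] give rates under similar conditions. In (1) the surrogates are linear in $\Omega^{-1}$, so this uniform error is infinite. [Fort and Moulines, 2003] allow any polynomial growth when enough moments exist. However, they add a truncation mechanism and need level sets that are compact in $\Theta$, whereas $f$ stays finite at singular covariances. Boundary optimality conditions have been obtained for deterministic EM and MM iterations [Chrétien and Hero, 2008, Zhou et al., 2019]. We know of no such result for MCEM.

The boundary is known to matter in related recursions. If $\ell_i\equiv1$, MCEM refits a Gaussian to its own samples. The variance then collapses, and superlinear growth of the sample size prevents this [Shumailov et al., 2024, Bertrand et al., 2024, Xu et al., 2025, Ott, 2026]. In (1) the data act at every iteration and can restore the variance, so the two effects compete. The closest precedent for such a competition is the two-armed bandit algorithm, whose noise also vanishes at a wrong equilibrium [Lamberton et al., 2004].

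This paper decides the competition. For $M_k\sim\mu k^a$ and any mini-batch size, the algorithm succeeds almost surely if $a>1$ and fails with positive probability if $a<1$. For $a=1$ and the full batch, it succeeds if $N\mu>q+1$ and can fail if $N\mu<q+1$. The threshold depends neither on the data nor on the starting point. In particular, the guarantee of [Fort and Moulines, 2003] for slow polynomial schedules does not extend to the unmodified algorithm in mixed models.

## 2 Incremental Monte Carlo EM for Gaussian random effects

Two assumptions are in force throughout.

**M 1.** *Each $\log\ell_i$ is concave, nonpositive and $C^2$, with bounded gradient and Hessian.*

**M 2.** *The sublevel sets of $f$ in $\bar\Theta$ are bounded.*

Let $\pi_i(\cdot,\theta)\propto\ell_i\,\mathcal N(\beta,\Omega)$ be the conditional law of $z_i$, and let $\mathsf E_i$ denote its expectation. The derivatives

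$$g\triangleq\nabla_\beta f=-\frac1N\sum_i\mathsf E_i\frac{\nabla\ell_i}{\ell_i},\qquad G\triangleq2\nabla_\Omega f=-\frac1N\sum_i\mathsf E_i\frac{\nabla^2\ell_i}{\ell_i}$$

are bounded and continuous on $\bar\Theta$. Set $\mathcal R(\theta)\triangleq|g|^2+\operatorname{tr}(G\Omega G)$. This is the squared gradient norm in the parametrization $\Omega=AA^\top$ with $A$ unconstrained.

**Definition 1.** A point of $\bar\Theta$ is *critical* if $\mathcal R=0$. It is a *KKT point* if in addition $G\succeq0$, that is, if (1) has no feasible direction of first-order descent there.

**Definition 2.** (Asymptotic KKT Condition) A sequence $(\theta_k)$ satisfies this condition if it is bounded, $f(\theta_k)$ converges, and for every $u\in\mathbb R^q$ it has a critical limit point $\theta$ with $u^\top G(\theta)u\ge0$.

**Remark 1.** If such a sequence has only one critical limit point, that point is a KKT point. This is the case when the sequence converges, or when distinct critical points have distinct values. In the latter case, if the maximum likelihood estimator is the only KKT point, then $f(\theta_k)\to\min f$ and the sequence converges to that estimator.

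Write $\tilde z=(1,z)$, and let $\Sigma(\theta)$ be the mean of $\tilde z\tilde z^\top$ under $\mathcal N(\beta,\Omega)$. Fix a mini-batch size $p\le N$ and deterministic integers $M_k$ with $NM_k\ge q+1$. For problem (1), MISSO takes the following form.

---

**Algorithm 1** MISSO for a mixed model

**Initialization:** choose $\theta_0\in\Theta$ and set $I_0=\{1,\dots,N\}$.

**Iteration $k\ge0$:**

1. If $k\ge1$, draw a uniform subset $I_k$ of size $p$.
2. For $i\in I_k$, let $S_i^{k+1}$ be the average of $\tilde z\tilde z^\top$ over $M_k$ independent draws from $\pi_i(\cdot,\theta_k)$. For $i\notin I_k$, keep $S_i^{k+1}=S_i^k$.
3. Define $\theta_{k+1}=(\beta_{k+1},\Omega_{k+1})$ by $\Sigma(\theta_{k+1})=N^{-1}\sum_iS_i^{k+1}$.

---

Almost surely $\theta_k\in\Theta$ for all $k$. Classical MCEM is the case $p=N$.

### 2.1 Arbitrary mini-batch size

**Theorem 1.** *Assume $\sum_k1/M_k<\infty$. Almost surely, $(\theta_k)$ satisfies the Asymptotic KKT Condition, and*

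$$\frac1k\sum_{j<k}\mathcal R(\theta_j)\to0,\qquad\Omega_k^{-1}=\frac pN\sum_{j<k}G(\theta_j)+o(k).\tag{2}$$

*Proof.* See Appendix A.2. ∎

Say that the algorithm *collapses* if $\Omega_k\to0$ and $\beta_k$ has a finite limit $\beta_\infty$.

**Theorem 2.**

*(i) Assume $\limsup_kM_k/k<p/N^2$. For every nonempty open set $U\subset\mathbb R^q$, with positive probability the algorithm collapses and $\beta_\infty\in U$.*

*(ii) Assume $(M_k)$ is bounded. Almost surely, either the algorithm collapses or $\operatorname{tr}\Omega_k\to\infty$.*

*Proof.* See Appendix A.3. ∎

**Example (Stochastic EM).** Taking $p=N$ and constant $M_k$ gives stochastic EM [Celeux and Diebolt, 1985]. Its estimator is usually defined through the stationary law of the chain [Nielsen, 2000]. By (ii), this chain has no invariant probability on $\Theta$, whatever the data.

### 2.2 The exact threshold for MCEM

**Theorem 3.** *Let $p=N$.*

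*(i) If $\liminf_kNM_k/k>q+1$, then $(\theta_k)$ almost surely satisfies the Asymptotic KKT Condition.*

*(ii) If $NM_k/k$ has a limit smaller than $q+1$, then for every $B$, with positive probability, $(\theta_k)$ is bounded and*
$$\liminf_kf(\theta_k)>B,\qquad\liminf_k|\nabla_\beta f(\theta_k)|>0.$$

*Proof.* See Appendices A.4 and A.5. ∎

The constant has a simple informal explanation. A small residual variance is multiplied at each iteration by approximately $\chi^2_{n-q}/n$, where $n=NM_k$. The logarithm of this factor has mean about $-(q+1)/n$. The same variance is the step size of EM in the corresponding direction. Below the threshold, these step sizes can be summable.

The main difficulty is that $\sum_k1/M_k$ diverges in this regime, so the Monte Carlo errors in the descent inequality are not summable. We show that a whole block of iterations incurs no more error, up to a constant, than the bound for one iteration.

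## 3 Application

Consider the logistic model fitted in [Karimi and Moulines]:

$$\log\ell_i(z)=\sum_j\big\{y_{ij}d_{ij}^\top z-\log(1+e^{d_{ij}^\top z})\big\},\qquad y_{ij}\in\{0,1\}.$$

M1 always holds. Call individual $i$ *non-separated* if no $z$ makes all the numbers $(2y_{ij}-1)d_{ij}^\top z$ nonnegative and one of them positive. Then $\ell_i(z)\le e^{-c|P_iz|}$, where $P_i$ projects onto the span of the $d_{ij}$.

M2 holds as soon as the covariates of the non-separated individuals together span $\mathbb R^q$. Indeed, an unbounded sequence of Gaussians then has a subsequence whose projection by one such $P_i$ puts vanishing mass on every ball, so that $f_i\to\infty$.

Theorem 1 therefore covers the schedule $M_k=50+k^2$ used in their experiment, which does not satisfy $\sum_kM_k^{-1/2}<\infty$. It also covers $M_k\sim k\log^2k$. With $q=3$ and $N=1200$, the full-batch threshold is $M_k\sim k/300$.

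## 4 Conclusion

Linear growth of the Monte Carlo sample size separates success from possible failure for the unmodified algorithm, and for MCEM the constant is $q+1$. The results are qualitative, and the failure probability may be very small when $N$ is large. They assume exact conditional draws. We leave open the critical case $NM_k\sim(q+1)k$, the exact threshold when $p<N$, and convergence of the whole sequence without a condition such as that of Remark 1.

## References

Q. Bertrand, A. J. Bose, A. Duplessis, M. Jiralerspong, and G. Gidel. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.

J. G. Booth and J. P. Hobert. Maximizing generalized linear mixed model likelihoods with an automated Monte Carlo EM algorithm. *JRSS B*, 61, 1999.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

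B. S. Caffo, W. Jank, and G. L. Jones. Ascent-based Monte Carlo expectation-maximization. *JRSS B*, 67, 2005.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

G. Celeux and J. Diebolt. The SEM algorithm. *Comput. Statist. Quarterly*, 2, 1985.

K. S. Chan and J. Ledolter. Monte Carlo EM estimation for time series models involving counts. *JASA*, 90, 1995.

S. Chrétien and A. O. Hero. On EM algorithms and their proximal generalizations. *ESAIM Probab. Stat.*, 12, 2008.

G. Fort and E. Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.*, 31, 2003.

B. Karimi and E. Moulines. MISSO: Minimization by incremental stochastic surrogate for large-scale nonconvex optimization. Manuscript.

B. Karimi, H.-T. Wai, E. Moulines, and P. Li. Minimization by incremental stochastic surrogate optimization for large scale nonconvex problems. *ALT*, 2022.

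D. Lamberton, G. Pagès, and P. Tarrès. When can the two-armed bandit algorithm be trusted? *Ann. Appl. Probab.*, 14, 2004.

J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*, 25, 2015.

C. E. McCulloch. Maximum likelihood algorithms for generalized linear mixed models. *JASA*, 92, 1997.

R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.

R. Neath. On convergence properties of the Monte Carlo EM algorithm. arXiv:1206.4768, 2012.

S. F. Nielsen. The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, 6, 2000.

J. Ott. Context collapse: in-context learning and model collapse. arXiv:2601.00923, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

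W. Ruth. A review of Monte Carlo-based versions of the EM algorithm. arXiv:2401.00945, 2024.

I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631, 2024.

G. Wei and M. Tanner. A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *JASA*, 85, 1990.

S. Xu, H. He, and G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.

H. Zhou, L. Hu, J. Zhou, and K. Lange. MM algorithms for variance components models. *J. Comput. Graph. Statist.*, 28, 2019.

## A Proofs

### A.1 Notation and preliminary lemmas

Let $\mathbb E_k$ denote expectation given the history $\mathcal F_k$ preceding iteration $k$. Put $\alpha=p/N$ and $\lambda_k=\lambda_{\min}(\Omega_k)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they do not depend on $k$ or $\theta$.

**Standardized coordinates.** Let $\Omega=AA^\top$ and $\Sigma=LL^\top$ be the Cholesky factorizations, so that $L=\begin{pmatrix}1&0\\\beta&A\end{pmatrix}$. Matrices of size $q+1$ are indexed from $0$. Equip the symmetric ones having zero $(0,0)$ entry with the inner product $\langle X,X'\rangle=\frac12\operatorname{tr}XX'$ and its norm. Define

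$$\xi=A^{-1}(z-\beta),\qquad\tau=\tilde\xi\tilde\xi^\top-I,\qquad\Gamma=\begin{pmatrix}0&g^\top A\\A^\top g&A^\top GA\end{pmatrix}.$$

Under $\mathcal N(\beta,\Omega)$, the statistic $\tau$ is centered with identity covariance. Gaussian integration by parts gives

$$\mathsf E_i\xi=A^\top\mathsf E_i\frac{\nabla\ell_i}{\ell_i},\qquad\mathsf E_i\xi\xi^\top=I+A^\top\mathsf E_i\Big[\frac{\nabla^2\ell_i}{\ell_i}\Big]A,\qquad\frac1N\sum_i\mathsf E_i\tau=-\Gamma.\tag{3}$$

The function $\|\Gamma\|^2=g^\top\Omega g+\frac12\operatorname{tr}(G\Omega G\Omega)$ is continuous on $\bar\Theta$ and is at least $\lambda_{\min}(\Omega)\mathcal R/2$.

The standardized step $\Delta_k=L_k^{-1}\Sigma_{k+1}L_k^{-\top}-I$ satisfies $\mathbb E_k\Delta_k=-\alpha\Gamma_k$ for $k\ge1$.

**Precisions.** The subscript $[j]$ keeps the indices that are at most $j$. For $1\le j\le q$ and a unit vector $u\in\mathbb R^j$, let $r_k=u^\top(\Omega_k)_{[j]}^{-1}u$. Let $v\in\mathbb R^q$ be the unit vector $r_k^{-1/2}(A_k)_{[j]}^{-1}u$, padded with zeros. Put $\hat v=(0,v)$ and $d=(\Delta_k\hat v)_{[j]}$. Since $L_k$ is triangular, block inversion gives

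$$r_{k+1}/r_k=1-\hat v^\top\Delta_k\hat v+d^\top\big(I+(\Delta_k)_{[j]}\big)^{-1}d.\tag{4}$$

When $j=q$, write $s_k=1/r_k\ge\lambda_k$. Then

$$Av=\sqrt s\,u,\qquad\hat v^\top\Gamma\hat v=s\,u^\top Gu,\qquad|\Gamma\hat v|^2=s\{(g^\top u)^2+u^\top G\Omega Gu\}\le s\mathcal R.\tag{5}$$

**Monte Carlo error.** A *quadratic* is a polynomial of degree at most two. For a moment matrix $S$ and a quadratic $Y$, let $S[Y]$ be the mean of $Y$ under any law with moments $S$. With $\mathsf E_i$ taken at $\theta_k$, define

$$\chi_k=\max_{i\in I_k}\ \sup\big\{S_i^{k+1}[Y]:Y\text{ quadratic},\ \mathsf E_iY=0,\ \mathsf E_iY^2\le1\big\}.$$

We use two published facts.

- Under any log-concave law, every quadratic satisfies $\|Y\|_{L^r}\le C_r\|Y\|_{L^2}$ for $r\ge2$ [Carbery and Wright, 2001].
- A law with a log-concave density with respect to $\mathcal N(0,I)$ has covariance at most $I$ [Brascamp and Lieb, 1976].

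**Lemma 1.** *For $r\ge2$, $\mathbb E_k\chi_k^r\le C_rM_k^{-r/2}$. The covariance of $\tau$ under $\pi_i$ has norm at most $C(1+\|\Gamma\|)$. On any set where $\|\Gamma\|$ is bounded, $\mathsf E_ie^{c\|\tau\|}\le C$.*

*Proof.* Expand $Y$ in an orthonormal basis of centered quadratics. The first fact and the Marcinkiewicz–Zygmund inequality give the first claim.

The second fact, applied to the exponential tilts of $\pi_i$, gives $\mathsf E_ie^{t^\top(\xi-\mathsf E_i\xi)}\le e^{|t|^2/2}$. By (3), $|\mathsf E_i\xi|^2\le N(q-\operatorname{tr}\Gamma)\le C(1+\|\Gamma\|)$. The other two claims follow. ∎

The next function is a dual form of the free-energy gap of [Neal and Hinton, 1998]. It remains meaningful for empirical moments. Define

$$J_i(S,\theta)=\sup_{Y\text{ quadratic}}\{S[Y]-\log\mathsf E_ie^Y\}\ge0.$$

Let $\phi_\theta$ be the density of $\mathcal N(\beta,\Omega)$.

**Lemma 2.**

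*(a) The quantity $f_i(\theta)+J_i(S,\theta)+S[\log\phi_\theta]$ does not depend on $\theta$.*

*(b) There is $c_0>0$ such that $\chi_k\le c_0$ implies $J_i(S_i^{k+1},\theta_k)\le\chi_k^2$ for all $i\in I_k$.*

*(c) On any set where $\|\Gamma\|$ is bounded, $J_i(S,\theta)\ge c\min(1,\|L^{-1}SL^{-\top}-I-\mathsf E_i\tau\|^2)$.*

*Proof.* (a) Since $\log\phi_\theta$ is quadratic, the quantity equals $\sup_Y\{S[Y]-\log\int\ell_ie^Y\mathrm dz\}$.

(b) Let $Y$ be centered with $L^2$ norm $t$. The inequality $e^y\ge1+y+y^2/2+y^3/6$ and the bound $\mathsf E_i|Y|^3\le Ct^3$ give $\log\mathsf E_ie^Y\ge t^2/4$ for $t\le4c_0$, where $c_0$ is a small constant. By convexity, $\log\mathsf E_ie^Y\ge c_0t$ for larger $t$. Since $S_i^{k+1}[Y]\le\chi_kt$, maximizing over $t$ proves the claim.

(c) Lemma 1 gives $\log\mathsf E_ie^{\langle\eta,\tau-\mathsf E_i\tau\rangle}\le C\|\eta\|^2$ for $\|\eta\|\le c$. Optimize over these $\eta$. ∎

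### A.2 Proof of Theorem 1

**Stability.** The accounting in this step follows [Mairal, 2015] and [Karimi and Moulines], with $J_i$ in place of the surrogate gap. Set $V_k=f(\theta_k)+N^{-1}\sum_iJ_i(S_i^k,\theta_k)$. By Lemma 2(a), $\theta_{k+1}$ minimizes $f+N^{-1}\sum_iJ_i(S_i^{k+1},\cdot)$. Hence

$$V_{k+1}\le V_k-\frac1N\sum_{i\in I_k}J_i(S_i^k,\theta_k)+\chi_k^2\tag{6}$$

whenever $V_k<\infty$ and $\chi_k\le c_0$.

By Lemma 1, $\sum_k\chi_k^2<\infty$ almost surely. Every index is refreshed infinitely often, so Lemma 2(a,b) shows that $V_k$ is eventually finite. Since $V_k\ge0$, (6) shows that $V_k$ converges and that the subtracted terms are summable from some index on.

Each $i$ belongs to $I_k$ with conditional probability $\alpha$. The conditional Borel–Cantelli lemma for bounded variables therefore gives $\sum_k\min(1,J_i(S_i^k,\theta_k))<\infty$ for every $i$. Thus $f(\theta_k)$ converges, and $(\theta_k)$ is bounded by M2.

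Lemma 2(c) now gives $\sum_k\|D_i^k\|^2<\infty$, where $D_i^k=L_k^{-1}S_i^kL_k^{-\top}-I-\mathsf E_i\tau$. We have $\Gamma_k=N^{-1}\sum_iD_i^k$. By Lemma 1, $\mathbb E_k\|\Delta_k\|^2\le C\sum_i\|D_i^k\|^2+C(1+\|\Gamma_k\|)/M_k$. Consequently, almost surely,

$$\sum_k\|\Gamma_k\|^2<\infty,\qquad\sum_k\mathbb E_k\|\Delta_k\|^2<\infty,\qquad\sum_k\|\Delta_k\|^2<\infty.\tag{7}$$

**Growth of the precision.** Fix a unit vector $u\in\mathbb R^q$. By (4) and (5), for large $k$,

$$r_{k+1}=(1+\zeta_k)r_k+\alpha u^\top G_ku,\qquad\zeta_k=-\hat v^\top(\Delta_k-\mathbb E_k\Delta_k)\hat v+O(\|\Delta_k\|^2).$$

By (7) and martingale convergence, both $\sum\zeta_k$ and $\sum\zeta_k^2$ converge. For a large enough random $k_0$, the products $\Pi_k=\prod_{k_0\le j<k}(1+\zeta_j)$ thus have a positive finite limit. As $G$ is bounded,

$$r_k=\Pi_k\Big(r_{k_0}+\alpha\sum_{k_0\le j<k}\frac{u^\top G_ju}{\Pi_{j+1}}\Big)=\alpha\sum_{j<k}u^\top G_ju+o(k).$$

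Polarization gives the second part of (2). In particular $\liminf k\lambda_k>0$, so (7) yields $\sum_k\mathcal R(\theta_k)/k<\infty$. Kronecker's lemma gives the first part of (2).

**The KKT condition.** Suppose that, for some $u$, no critical limit point has $u^\top Gu\ge0$. By compactness there is $\delta>0$ such that, for all large $k$, either $\mathcal R(\theta_k)\ge\delta$ or $u^\top G_ku\le-\delta$. By (2), the first alternative occurs on a set of density zero. The second part of (2) then makes $u^\top\Omega_k^{-1}u$ eventually negative, which is impossible. ∎

### A.3 Proof of Theorem 2

Let $t_k=\operatorname{tr}\Omega_k$ and $\kappa_k=p/(N^2M_k)$. The mean of $|z-\beta_k|^2$ under $\Sigma_{k+1}$ equals $t_{k+1}+|\beta_{k+1}-\beta_k|^2$. Hence (3) gives, for $k\ge1$,

$$\mathbb E_k\big[t_{k+1}+|\beta_{k+1}-\beta_k|^2\big]\le t_k+Ct_k^2,\qquad|\mathbb E_k\beta_{k+1}-\beta_k|\le Ct_k.\tag{8}$$

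By (3) again, the covariance of each $\pi_i$ has trace at least $t_k-Ct_k^2$. Conditioning on $I_k$ shows that $\mathbb E_k|\beta_{k+1}-\beta_k|^2\ge\kappa_k(t_k-Ct_k^2)$. Therefore

$$\mathbb E_kt_{k+1}\le(1-\kappa_k+Ct_k)t_k.\tag{9}$$

#### A.3.1 Proof of (i)

Choose $a$ with $1<a<\liminf k\kappa_k$. Choose $k_0$ such that $\kappa_k-Ck^{-a}\ge a/k$ for all $k\ge k_0$. Suppose that $k_0^at_{k_0}\le\eta<1$, and let $T=\inf\{k\ge k_0:k^at_k>1\}$.

By (9), the process $k^at_k$ stopped at $T$ is a supermartingale. Conditionally on $\mathcal F_{k_0}$, we obtain $\mathbb P(T<\infty)\le\eta$ and $\mathbb E\sum_{k_0\le k<T}t_k\le C\eta$. Summing (8) gives $\mathbb E\sum_{k_0\le k<T}|\beta_{k+1}-\beta_k|^2\le C\eta$.

Thus $\beta_{k\wedge T}$ has an absolutely summable drift and an $L^2$-bounded martingale part. It converges, and its limit is within expected distance $C\sqrt\eta$ of $\beta_{k_0}$.

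Fix $\beta^\star\in U$ and take $\eta$ small. All sampling densities are positive. So, with positive probability, all draws before time $k_0$ lie in a ball around $\beta^\star$ so small that $k_0^at_{k_0}\le\eta$ and $|\beta_{k_0}-\beta^\star|\le\eta$. From there, $T=\infty$ and $\beta_\infty\in U$ with conditional probability at least $1/2$. ∎

#### A.3.2 Proof of (ii)

Now $\inf\kappa_k>0$, so the previous argument applies after any shift of time. There is therefore $\eta>0$ such that collapse has conditional probability at least $1/2$ whenever $t_k\le\eta$.

Suppose $t_k\le R$, where $R\ge\eta$. Consider the event that $I_k$ consists of $p$ indices with the largest values of $S_i^k[|z-\beta_k|^2]$, and that all new draws satisfy $|z-\beta_k|^2\le\eta/2$. Since $\log\ell_i$ is Lipschitz and $M_k$ is bounded, its conditional probability is at least some $c_R>0$. On this event, $t_{k+1}\le(1-\alpha)t_k+\alpha\eta/2\le R$.

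A bounded number of such steps brings $t_k$ below $\eta$. Thus $\mathbb P(\text{collapse}\mid\mathcal F_k)\ge c_R'>0$ on $\{t_k\le R\}$. By Lévy's zero–one law, collapse occurs almost surely on $\{\liminf t_k<\infty\}$. ∎

### A.4 Three lemmas for the full batch

From now on $p=N$ and $n_k=NM_k$. Let $K$ be the average over $i$ of the covariance of $\tau$ under $\pi_i$, and put $H=\mathrm{Id}-K$. Then

$$\Delta_k=-\Gamma_k+\varepsilon_k,\quad\mathbb E_k\varepsilon_k=0,\quad\operatorname{Cov}_k\varepsilon_k=K_k/n_k,\quad\|\varepsilon_k\|\le C(1+\|\Gamma_k\|)^{1/2}\chi_k.\tag{10}$$

**Lemma 3.** *Assume $\|\Gamma\|\le1$. For unit vectors $v\in\mathbb R^q$ and $w\in\mathbb R^{q+1}$, let $W=w\hat v^\top+\hat vw^\top$. Then*
$$|\Gamma\hat v|\le C|Av|,\qquad\|HW\|\le C(|Av|+\|\Gamma\|).$$

*Proof.* With $l(\xi)=w^\top\tilde\xi$, we have $\langle W,\tau\rangle=l\,v^\top\xi-\partial_vl$. The derivative of $\log\ell_i(\beta+A\xi)$ along $v$ is $O(|Av|)$. For a quadratic $Y(\xi)$ with bounded coefficients, integration by parts and Lemma 1 give

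$$\mathsf E_i[\langle W,\tau\rangle Y]=\mathsf E_i[l\,\partial_vY]+O(|Av|).$$

Taking $Y=1$ shows that $\mathsf E_i\langle W,\tau\rangle=O(|Av|)$. Averaging over $i$ proves the first bound.

Taking $Y=\langle X,\tau\rangle$ with $\|X\|=1$ gives $\langle W,KX\rangle=N^{-1}\sum_i\mathsf E_i[l\,\partial_vY]+O(|Av|)$. The function $l\,\partial_vY$ is quadratic. By (3), this average therefore differs by $O(\|\Gamma\|)$ from its standard Gaussian mean. That mean equals $\langle W,X\rangle$, by the same integration by parts. ∎

Fix a small constant $\delta_0>0$ and set $\omega_k=\|\Gamma_k\|+n_k^{-1/2}$. In the setting of (4), define

$$X_k=\log(r_{k+1}/r_k)\,\mathbb 1\{\|\Gamma_k\|\le\delta_0,\ \|\varepsilon_k\|\le\delta_0\},$$

with $\delta_0$ small enough that $|X_k|\le1/2$.

**Lemma 4.** *If $\|\Gamma_k\|\le\delta_0$, then $\operatorname{Var}_kX_k\le C/n_k$, $|\mathbb E_kX_k|\le C\omega_k$, and*

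$$\mathbb E_kX_k=\frac{j+1+O(\omega_k)}{n_k}+\hat v^\top\Gamma_k\hat v+O\big(|\Gamma_k\hat v|^2+\omega_k|A_kv|^2\big).\tag{11}$$

*The terms after the fraction are $O(|A_kv|^2)$.*

*Proof.* By (4), $\log(r_{k+1}/r_k)$ is a smooth function of $\Delta_k$ near $0$, and it vanishes at $0$. With (10) and Lemma 1, this gives the first two bounds. It also gives

$$\log(r_{k+1}/r_k)=-\hat v^\top\Delta_k\hat v+|d|^2-\tfrac12(\hat v^\top\Delta_k\hat v)^2+O(\|\Delta_k\||d|^2).$$

We have $w^\top\varepsilon_k\hat v=\langle W,\varepsilon_k\rangle$ and $\|W\|^2=1+(w^\top\hat v)^2$. So Lemma 3 yields

$$n_k\operatorname{Cov}_k(\varepsilon_k\hat v)=I+\hat v\hat v^\top+O(|A_kv|+\|\Gamma_k\|).$$

The vector $d$ has $j+1$ coordinates. The leading contribution of the noise to the two quadratic terms is therefore $\{(j+2)-1\}/n_k$. The mean of $d$ contributes $O(|\Gamma_k\hat v|^2)$.

The remainder has expectation $O(|\Gamma_k\hat v|^2+\omega_k/n_k)$, and the truncation costs $O(n_k^{-2})$ by Lemma 1. Since $|A_kv|/n_k\le\omega_k(|A_kv|^2+1/n_k)$, we obtain (11). The last claim follows from Lemma 3 and the identity $\hat v^\top\Gamma\hat v=(Av)^\top G(Av)$. ∎

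**Lemma 5.** *Assume $\liminf n_k/k>0$, and put $\rho_k=k^{-0.48}$. There are events $\mathcal E_{k_0}$ and deterministic numbers $o_{k_0}\to0$ with $\mathbb P(\mathcal E_{k_0}\mid\mathcal F_{k_0})\ge1-o_{k_0}$, such that on $\mathcal E_{k_0}$:*

*(a) $\chi_k\le\rho_k$ and $f(\theta_k)\le f(\theta_{k_0})+o_{k_0}$ for all $k\ge k_0$;*

*(b) $f(\theta_k)$ converges and $\Gamma_k\to0$;*

*(c) $\sum_k\lambda_k\mathbb 1\{\mathcal R(\theta_k)\ge\delta\}<\infty$ for every $\delta>0$.*

*Proof.* Take $k_0$ large. By Lemma 1 with $r=200$, we have $\chi_k\le\rho_k$ for all $k\ge k_0$, outside an event of conditional probability $o(1)$. We work under this condition.

*Step 1: one iteration.* Lemma 2(a,b) gives $f(\theta_{k+1})\le f(\theta_k)+\rho_k^2-\mathrm{KL}(\phi_{\theta_{k+1}}\|\phi_{\theta_k})$. The divergence equals $\frac12\{\operatorname{tr}\Delta_k-\log\det(I+\Delta_k)\}$, which is at least $c\min(1,\|\Delta_k\|^2)$. By (10), $\|\Gamma_k\|\le2\|\Delta_k\|+C\rho_k$. Hence

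$$f(\theta_{k+1})\le f(\theta_k)-c\min(1,\|\Gamma_k\|^2)+C\rho_k^2.\tag{12}$$

Split $[k_0,\infty)$ into consecutive blocks $[k,k+m)$ with $m=\lceil k^{0.1}\rceil$. Within a block, write $\rho=\rho_k$. Call the block *quiet* if $\|\Gamma_l\|^2\le C_1m\rho^2$ at all its indices $l$. For $C_1$ large enough, summing (12) over a block that is not quiet gives

$$f(\theta_{k+m})\le f(\theta_k)-c\sum_{k\le l<k+m}\min(1,\|\Gamma_l\|^2).\tag{13}$$

*Step 2: linearization.* Suppose $\|\Gamma_k\|\le1$, and let $\Gamma,K,H$ refer to $\theta_k$. Parametrize nearby points by $\Sigma=L_k(I+x)L_k^\top$. Let $\psi$ be the log-Laplace transform of $\tau$ under $\phi_{\theta_k}$, and let $\Lambda$ be the average of its log-Laplace transforms under the $\pi_i$.

The point $x$ has natural parameter $\eta=(\nabla\psi)^{-1}(x)=x+O(\|x\|^2)$. Its objective value is $f(\theta_k)+\psi(\eta)-\Lambda(\eta)$, and the exact EM step sends it to $\nabla\Lambda(\eta)$. By Lemma 1, the derivatives of $\Lambda$ are uniformly bounded near $0$. Writing $x_t$ for the coordinates of $\theta_{k+t}$, we get, for $\|x_t\|\le\delta_0$,

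$$\begin{aligned}f(\theta_{k+t})-f(\theta_k)&=\langle\Gamma,x_t\rangle+\tfrac12\langle x_t,Hx_t\rangle+O\big(\|x_t\|^2(\|x_t\|+\|\Gamma\|)\big),\\x_{t+1}&=Kx_t-\Gamma+\varepsilon_t'+O(\|x_t\|^2).\end{aligned}\tag{14}$$

Here $\varepsilon'_t$ is $\varepsilon_{k+t}$ expressed in the coordinates of time $k$. This change of coordinates at most doubles norms.

Fix an orthonormal eigenbasis of $K$. For a basis vector $E$ with eigenvalue $\kappa\ge0$, put $\sigma=\sum_{t<m}\kappa^{2t}$. By Burkholder's inequality, the martingale sum

$$\sum_{t<m}\kappa^{m-1-t}\langle E,\varepsilon'_t\rangle\mathbb 1\{\|x_t\|\le\delta_0,\ \|\Gamma_{k+t}\|\le1\}$$

has conditional $L^{200}$ norm at most $C\sqrt{\sigma/k}$. Its modulus thus exceeds $\rho\sqrt\sigma$ with probability $O(k^{-4})$. Define $\mathcal E_{k_0}$ by also excluding these events, for all blocks and all basis vectors.

*Step 3: a quiet block.* By induction on $t$, we have $\|x_t\|\le Cm^{3/2}\rho$ for $t\le m$. Note that $m^{9/2}\rho\to0$. The first remainder in (14) is therefore $O(\rho^2)$, and the second is $O(m^3\rho^2)$.

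Let $\gamma=\langle E,\Gamma\rangle$ and $h=1-\kappa$. Solving the recursion, and applying Cauchy–Schwarz to the remainders, gives

$$y\triangleq\langle E,x_m\rangle=-\gamma\sum_{t<m}\kappa^t+w,\qquad|w|\le2\rho\sqrt\sigma.$$

The contribution $Q=\gamma y+hy^2/2$ of this coordinate to (14) equals

$$Q=-\tfrac{1+\kappa}2\gamma^2\sigma+\kappa^m\gamma w+\tfrac h2w^2.$$

If $\kappa^m\le4$, the bound $h\sigma\le1$ gives $Q\le-\gamma^2\sigma/4+66\rho^2$.

If $\kappa^m>4$, then $h<0$ and $Q=\{\gamma^2-(\kappa^m\gamma+hw)^2\}/(2|h|)$. Since $\sigma\le\kappa^{2m}/|h|$, we have $|hw|\le2\rho\kappa^m|h|^{1/2}$. Thus $Q\le0$ when $|\gamma|\ge4\rho|h|^{1/2}$, and $Q\le8\rho^2$ otherwise.

Let $\Pi$ project onto the eigenvectors with $|h|\le1/m$. For these, $\kappa^m\le4$ and $\sigma\ge m/16$. Summing over the basis gives

$$f(\theta_{k+m})\le f(\theta_k)+C\rho^2-cm\|\Pi\Gamma\|^2.\tag{15}$$

*Step 4: proof of (a) and (b).* The sum of $\rho^2$ over all blocks is at most $C\sum_{k\ge k_0}k^{-1.06}=o(1)$. By (13) and (15), $f$ converges along the block endpoints, and the subtracted terms are summable. By (12), $f$ increases by at most $Cm\rho^2=o(1)$ between any two times in a block. This proves (a) and the convergence of $f(\theta_k)$. Then (12) gives $\Gamma_k\to0$.

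*Step 5: proof of (c).* The iterates are bounded by M2. The blocks that are not quiet are covered by (13), since $\|\Gamma_l\|^2\ge\lambda_l\mathcal R(\theta_l)/2$.

Consider a late quiet block containing an index with $\mathcal R\ge\delta$. By uniform continuity, $\mathcal R(\theta_k)\ge\delta/2$. By (5), some coordinate vector $u$ satisfies $|\Gamma\hat v|^2\ge s_k\delta/(2q)$. Apply Lemma 3 with the unit vector $\Gamma\hat v/|\Gamma\hat v|$. Since $\|W-\Pi W\|\le m\|HW\|$,

$$\sqrt{s_k\delta/(2q)}\le\langle\Gamma,W\rangle\le\sqrt2\,\|\Pi\Gamma\|+Cm\|\Gamma\|(\sqrt{s_k}+\|\Gamma\|).$$

We have $m\|\Gamma\|\to0$ and $m^3\|\Gamma\|^4=O(\rho^2)$. Therefore $c\,\delta ms_k\le m\|\Pi\Gamma\|^2+C\rho^2$. Finally, $\lambda_l\le2\lambda_k\le2s_k$ throughout the block. Summing over blocks proves (c). ∎

### A.5 Proof of Theorem 3

#### A.5.1 Proof of (i)

Letting $k_0\to\infty$ in Lemma 5 shows that its conclusions (b) and (c) hold almost surely. In particular, $(\theta_k)$ is bounded and $\omega_k\to0$. Moreover, $X_k=\log(r_{k+1}/r_k)$ for all large $k$.

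Suppose that the last requirement of Definition 2 fails. By compactness, there is a unit vector $u$ in a fixed countable dense set such that, for every small enough rational $\delta>0$,

$$\text{for all large }k:\qquad\mathcal R(\theta_k)\ge\delta\quad\text{or}\quad u^\top G_ku\le-\sqrt\delta.\tag{16}$$

It suffices to show that (16) has probability zero for fixed $u$ and small fixed $\delta$.

Choose $\eta\in(0,1/2)$ such that $(q+1)/n_k\le(1-2\eta)/k$ for large $k$. Put $y_k=\log(r_k/k)$, so that $s_k=e^{-y_k}/k$. Put $D_k=X_k-\log(1+1/k)$, so that $|D_k|\le1$ for $k\ge2$. For all large $k$, we have $y_{k+1}=y_k+D_k$, and Lemma 4 with (5) gives

$$\mathbb E_kD_k\le-\frac\eta k+s_k\min\{C,\ u^\top G_ku+C\mathcal R(\theta_k)+C\omega_k\},\qquad\mathbb E_kD_k^2\le\frac Ck+C\omega_ks_k.\tag{17}$$

The same holds with $u$ replaced by any coordinate vector. Below, the *drift* of a function of $y_k$ means its conditional expected increment when $y_k$ is replaced by $y_k+D_k$.

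*First Lyapunov function.* Let $Y_k$ be the sum of $(y_k)_+^2$ over the $q$ coordinate vectors, and let $\bar y_k$ be the largest of these $(y_k)_+$. A term with $y_k<-1$ has zero drift. For the other terms, $s_k\le3/k$. The inequalities $(y+D)_+^2\le y_+^2+2y_+D+D^2$ and $y_+e^{-y}\le1$, together with (17), bound the drift of $Y_k$ by $(C_2-2\eta\bar y_k)/k$.

*Second Lyapunov function.* For the vector $u$ of (16), let $Z_k=\varphi(y_k)$ with $\varphi(y)=\log(1+e^y/\delta)$. We have $|\varphi'''|\le\varphi''\le\varphi'\min(1,\delta e^{-y})$. By Taylor's formula and (17), the drift of $Z_k$ is at most

$$\varphi'(y_k)\{\mathbb E_kD_k+Cs_k(\delta+\omega_k)\}.$$

For large $k$ this never exceeds $C/(\delta k)$. If (16) holds and $\mathcal R(\theta_k)<\delta$, with $\delta$ small, it is at most

$$-\varphi'(y_k)\Big(\frac\eta k+\delta s_k\Big)=-\frac{\eta e^{y_k}+\delta}{k(e^{y_k}+\delta)}\le-\frac\eta k.$$

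*Combination.* On (16), the drift of the nonnegative process $U_k=Z_k+\eta Y_k/(2C_2)$ is eventually at most

$$-\frac\eta{2k}+\frac{C_\delta\mathbb 1\{\mathcal R(\theta_k)\ge\delta\}-c\bar y_k}k\le-\frac\eta{2k}+C_\delta'\lambda_k\mathbb 1\{\mathcal R(\theta_k)\ge\delta\}.\tag{18}$$

To see the inequality, note that the second fraction can be positive only if $\bar y_k\le C_\delta/c$. In that case $\lambda_k\ge1/\operatorname{tr}\Omega_k^{-1}\ge c_\delta/k$.

We use the theorem of [Robbins and Siegmund, 1971]: if nonnegative adapted sequences satisfy $\mathbb E_kU_{k+1}\le U_k-a_k+b_k$, then $\sum a_k<\infty$ almost surely on $\{\sum b_k<\infty\}$. Apply it from each deterministic time on, setting the three sequences to zero once (18) fails or a truncated increment differs from the true one. By Lemma 5(c), we obtain $\sum1/k<\infty$ almost surely on (16). Hence (16) has probability zero. ∎

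#### A.5.2 Proof of (ii)

Let $n_k/k\to\mu<q+1$. If $\mu=0$, apply Theorem 2(i) near a point where the convex coercive function $f(\cdot,0)$ exceeds both $B$ and its own minimum. Assume from now on that $\mu>0$. We trap the Gaussian near a distant hyperplane.

*Step 1: choice of the hyperplane.* Let $F(t)$ be the minimum of $f$ over the face of Gaussians supported on $\{z^{(q)}=t\}$. The function $F$ is Lipschitz because $g$ is bounded, and it tends to infinity by M2. So there is $t_\star$ with $F(t_\star)>B+1$ at which $F'(t_\star)$ exists and is positive.

Consider any minimizer on this face. Translating it shows that $g^{(q)}=F'(t_\star)$. Varying it within its own support shows that $\|\Gamma\|=0$.

For $\theta\in\Theta$, let $b\in\mathbb R^q$ be the coefficient vector of the regression of $z^{(q)}$ on $(1,z^{(1)},\dots,z^{(q-1)})$. Let $s=1/(\Omega^{-1})_{qq}$ be the residual variance, and put $b_\star=(t_\star,0,\dots,0)$. Choose

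$$\max(1,q/\mu)<a_1<a_2<a_3<(q+1)/\mu,$$

and then a small $\epsilon\in(0,\delta_0)$. By compactness, there is $\eta>0$ such that the conditions $f\le F(t_\star)+2\eta$, $|b-b_\star|\le\eta$ and $s\le\eta$ together imply

$$\|\Gamma\|\le\epsilon,\qquad f\ge F(t_\star)-1,\qquad g^{(q)}\ge F'(t_\star)/2.\tag{19}$$

*Step 2: the trapping region.* Let $r_k^-$ stand for each of the $q-1$ diagonal entries of $(\Omega_k)_{[q-1]}^{-1}$; there are none if $q=1$. For large $k_0$, the conditions

$$f<F(t_\star)+\eta,\qquad|b-b_\star|<\eta/2,\qquad s<k_0^{-a_3-1},\qquad r^-<k_0$$

define a nonempty open subset of $\Theta$. The law of $\theta_{k_0}$ has full support, because at least $q+1$ points are drawn from positive densities. We condition on $\theta_{k_0}$ lying in this set.

Let $T$ be the first $k\ge k_0$ at which one of the inequalities

$$f(\theta_k)\le F(t_\star)+2\eta,\qquad s_k\le k^{-a_3},\qquad r_k^-\le k^{a_2},\qquad|b_k-b_\star|\le\eta\tag{20}$$

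fails. Before $T$, the iterates stay in a fixed bounded set and satisfy (19). It suffices to show that $T=\infty$ with conditional probability tending to one as $k_0\to\infty$.

On $\mathcal E_{k_0}$, the first inequality in (20) never fails, and $\|\varepsilon_k\|\le\delta_0$ for $k<T$.

*Step 3: the variances.* Consider the $q$ sequences $X_k$ associated with $1/s_k$ and with the $r_k^-$. Their conditional variances are $O(1/k)$, and $\sum_k1/(k\log^2k)<\infty$. By the Hájek–Rényi inequality, with probability tending to one, their centered partial sums from $k_0$ to $k\wedge T$ stay below $\epsilon\log k$ in modulus for all $k$.

For $k<T$, Lemma 4 with $j=q$ gives

$$\mathbb E_kX_k\ge\frac{q+1-C\epsilon}{n_k}-Ck^{-a_3}\ge(a_3+2\epsilon)\log(1+1/k).$$

Summing, and using the initial condition, yields $\log(1/s_k)\ge(a_3+\epsilon)\log k$ for $k\le T$.

For $j=q-1$, the last row of $A_k$ consists of the regression slopes times $(A_k)_{[q-1]}$, followed by $\sqrt{s_k}$. Hence $|A_kv|^2\le C/r_k^-$. Whenever $k<T$ and $r_k^-\ge k^{a_1}$, Lemma 4 gives

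$$\mathbb E_kX_k\le\frac{q+C\epsilon}{n_k}+Ck^{-a_1}\le a_1\log(1+1/k).$$

Sum from the last index $l\le k$ with $r_l^-<l^{a_1}$. This gives $\log r_k^-\le(a_1+2\epsilon)\log k+1<a_2\log k$ for $k\le T$. So neither variance inequality in (20) fails at $T$.

*Step 4: the hyperplane.* Regression in standardized coordinates gives

$$b_{k+1}-b_k=\sqrt{s_k}\,(L_k)_{[q-1]}^{-\top}\Phi(\Delta_k),\qquad\Phi(\Delta)=(I+\Delta_{[q-1]})^{-1}(\Delta_{lq})_{0\le l<q}.$$

For $k<T$, the matrix multiplying $\Phi$ has norm at most $Ck^{-\nu}$, where $\nu=(a_3-a_2)/2>0$. Truncate the increment to $\{\|\varepsilon_k\|\le\delta_0\}$. Since $\Phi$ is smooth near $0$, the truncated increment has conditional variance $O(k^{-1-2\nu})$. Its conditional mean is within $O(k^{-1-\nu})$ of the increment obtained for $\Delta=-\Gamma_k$, which is the exact EM step.

With $\tilde G=G+gg^\top$, the exact step maps $(\beta,\Omega)$ to $(\beta-\Omega g,\ \Omega-\Omega\tilde G\Omega)$. The new precision matrix is

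$$\Omega^{-1}+\tilde G+\tilde GA(I-A^\top\tilde GA)^{-1}A^\top\tilde G.$$

So $\Omega^{-1}$ and $\Omega^{-1}\beta$ change by $O(1)$, and therefore so does the last column of $\Sigma^{-1}$. That column equals $(-b,1)/s$. Hence the exact step changes $b$ by $O(s_k)=O(k^{-a_3})$.

The conditional means and variances of the truncated increments are thus summable, with tails from $k_0$ that tend to zero. By Doob's inequality, $|b_k-b_{k_0}|\le\eta/2$ for all $k\le T$, with probability tending to one.

On the intersection of these events, no inequality in (20) can fail at $T$. Thus $T=\infty$, and (19) holds for all $k\ge k_0$. ∎
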